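\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\mm}{\mathbf m}
\newcommand{\RR}{\mathcal R}
\newcommand{\DD}{\mathcal D}
\newcommand{\GG}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\title{A short existence proof for a mean-field game model of the electricity market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that a relaxed Nash equilibrium exists in the entry and exit game of [Bassière, Dumitrescu and Tankov, ``A mean-field game model of electricity market dynamics'', arXiv:2312.17691]. The equilibrium is found by maximizing one upper semicontinuous function over the occupation measures. The proof uses no fixed-point theorem, no minimax theorem and no estimate on the time regularity of prices. It requires finite initial measures, integrable demand and carbon price, and strictly increasing supply functions with unbounded fuel supply, which is less than the original theorem assumes. As in that paper, the prices at each date minimize a convex function. They solve the market clearing system whenever it has a solution, in particular when the supply functions are continuous and vanish at zero and the carbon price is nonnegative.
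\end{abstract}

\section{Introduction}

The move from coal to gas, and from gas to wind and solar power, results from the decisions of many firms to build or close plants. These decisions depend on the future prices of electricity and fuels, which in turn depend on the plants in operation. \citet{BDT23} describe this feedback by a mean-field game of optimal stopping. Each producer chooses when to invest and when to divest, taking prices as given, and the prices clear the markets at every date. Their main theorem states that this game has a relaxed Nash equilibrium.

The aim of this paper is to prove that theorem in a simpler way. The original proof applies the Fan--Glicksberg theorem to the best response map, and most of the work goes into showing that this map has a closed graph. To this end the supply curves are discretized and mollified, and the clearing map is approximated by maps with controlled derivatives. This shows that prices have bounded variation, and that weak convergence of the measures gives $L^1$ convergence of the prices.

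We do not need these properties. Adding a term which depends only on the price trajectory $P$ to the total gain of the producers, we obtain a function $L(P,\mm)$ which is affine in the measures $\mm$ and is minimized in $P$ by the market price. The function $\min_P L(P,\mm)$ is upper semicontinuous in $\mm$, because it is a minimum of continuous functions, and so it has a maximizer. To check that the maximizer is an equilibrium, we move it along a segment. Along a segment, the price at each date converges for an elementary finite-dimensional reason.

Two features of the model need attention. First, the clearing equations involve the positive part of the residual demand, which is not affine in the measures. We show that the positive part can be dropped without changing the price. Second, the cost process has unbounded coefficients, so the constraints on the measures are not obviously stable under limits. One cut-off computation gives this stability and, through conservation of mass, compactness as well. No Lyapunov function is needed.

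As a result, the logarithmic moment condition on the initial measures disappears. Finite variation of the demand and the carbon price is replaced by integrability, and strong convexity of the integrated supply functions is replaced by strict monotonicity of the supply functions together with unbounded fuel supply. We do not recover the bounded variation of prices, which is a by-product of the original proof but not part of the theorem, and we do not discuss numerical methods.

After a review of related work, Section \ref{model.sec} recalls the model, and Section \ref{mfg.sec} defines the game and states the results. Appendix \ref{proofs.sec} contains the proofs. Appendix \ref{test.sec}, on which they do not depend, discusses the class of test functions.

\subsection{Literature review}

\paragraph{Entry and exit models for electricity markets}
Mean-field games were introduced by \citet{LL07}. The relaxed, or linear programming, formulation for optimal stopping is due to \citet{BDT20} and was extended by \citet{DLT21}. \citet{ADT21} applied it to an electricity market with two technologies, and \citet{BDT23} generalized their model. Both papers obtain existence from a fixed-point theorem. So do the discrete-time model with common noise of \citet{DLT22} and the recent model of renewable entry of \citet{DPTT26}. From \citet{BDT23} we take the convex function which defines the price. From \citet{ADT21} we take the test function which bounds the mass, and the approximation of price trajectories in $L^1$.

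\paragraph{Potential games and planner problems}
It is an old idea that a competitive industry maximizes total surplus; see \citet{LP71}. For games of optimal stopping, \citet{BDT20} identify equilibria with the maximizers of a potential when the interaction passes through finitely many integrals of the measure; see also \citet{PT23}. Here, prices depend on the whole supply curve. The work closest to ours is that of \citet{GPST25}. For a different model, a multi-sector economy with defaults, they show that the saddle points of a planner's minimax problem are equilibria, and they deduce existence from the existence of a saddle point. Our function $L$ is the analogue of their Lagrangian, and we claim no novelty for this idea. The step along a segment is also classical: it is the device used to construct saddle points under strict convexity in \citet[Chapter VI]{ET99}. Our contribution is to bring the electricity model into this form, to minimize date by date so that neither a minimax theorem nor compactness of price trajectories is needed, and to give a direct proof that the constraint set is compact.

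\section{The model}\label{model.sec}

We follow \citet{BDT23}, listing only the properties that we use. They are in force throughout the paper.

\subsection{Power plants}

The horizon is $[0,T]$. Technologies $i=1,\dots,N$ are conventional and technologies $i=N+1,\dots,N+\overline N$ are renewable. The age of a plant, counted from the decision to build it, lies in a compact set $\mathcal A\subset\mathbb R$ containing $0$. Its available capacity at age $a$ is $\lambda_i(a)$, where $\lambda_i$ is continuous and nonnegative. The discount rate is $\rho$ and the fixed operating cost is $\kappa_i$. Building a plant at time $t$ costs $K_ie^{-\gamma_it}$, and closing it brings $\widetilde K_ie^{-\gamma_it}$.

There are $K$ fuels. The index $s\in\{p,op\}$ refers to peak and off-peak hours, which have weights $c_p,c_{op}>0$ with $c_p+c_{op}=1$. A vector of electricity and fuel prices is written
$$
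y=(y^p,y^{op},y^1,\dots,y^K)\in\mathcal Y:=[0,P^*]^2\times\mathbb R_+^K,
$$
where $P^*>0$ is the price cap. The demands $D^p_t$, $D^{op}_t$ and the carbon price $P^C_t$ are given real functions of time.

\subsection{Conventional producers}

The state $x$ of a conventional plant is a random cost with values in $\overline{\mathcal O}_i=[0,\infty)$. It is a diffusion with drift $b_i(x)=k^i(\theta^i-x)$ and squared volatility $\sigma_i^2(x)=(\delta^i)^2x$, where $k^i,\theta^i,\delta^i$ are positive constants. For each unit of electricity, the plant burns $f_i\ge0$ units of fuel $k(i)$, whose carbon intensity is $e_{k(i)}\ge0$. When the carbon price is $w$, its margin in period $s$ is
$$
z_i^s(y,w,x)=y^s-f_ie_{k(i)}w-f_iy^{k(i)}-x,
$$
and it offers the fraction $F_i(z_i^s)$ of its capacity. The function $F_i:\mathbb R\to[0,1]$ is continuous, nondecreasing and zero on $(-\infty,0]$. With $G_i(z)=\int_0^zF_i$, the gain per unit of capacity and time is
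$$
g_i(y,w,x)=\sum_s c_s\,G_i\big(z_i^s(y,w,x)\big).
$$

\subsection{Renewable producers}

The state of a renewable plant is its capacity factor, with values in $\overline{\mathcal O}_i=[0,1]$. The drift has the same form as above, and $\sigma_i^2(x)=(\delta^i)^2x(1-x)$. The whole output is sold, so that
$$
g_i(y,w,x)=x\sum_s c_s\,y^s.
$$
For both kinds of producers, $g_i$ is continuous, it is convex and $C^1$ in $y$, and
\begin{equation}\label{lip}
g_i(0,0,x)=0,\qquad |g_i(y,w,x)-g_i(y',w',x)|\le C\big(|y-y'|+|w-w'|\big)
\end{equation}
for all $x\in\overline{\mathcal O}_i$, $y,y'\in\mathbb R^{K+2}$ and $w,w'\in\mathbb R$. The letter $C$ denotes a constant which may change from line to line.

\subsection{Exogenous supply}

There is a baseline supply of electricity $F_0$, with $F_0(0)=0$, and a supply $\Phi_k$ of each fuel. These are nondecreasing real functions of the corresponding price, defined on $\mathbb R_+$. We put $G_0(z)=\int_0^zF_0$ and $\overline\Phi_k(z)=\int_0^z\Phi_k$.

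\section{Entry and exit mean-field game}\label{mfg.sec}

\subsection{Definition of the mean-field setting}

Measures are finite and positive, and $|\mu|$ is the total mass of $\mu$. Let
$$
E_i=[0,T]\times\mathcal A\times\overline{\mathcal O}_i,\qquad
\DD_i=\partial_t+\partial_a+b_i(x)\partial_x+\tfrac12\sigma_i^2(x)\partial_{xx}.
$$
A \emph{test function} is an element of $C_b^{1,1,2}(E_i)$.\footnote{Derivatives in $a$ are those of an extension to $a\in\mathbb R$. \citet{BDT23} use both this class and $C_b^{1,2,2}$. Our proofs apply word for word to either.} We call a triple $(\nu,m,\mu)$ of entry, occupation and exit measures on $E_i$ \emph{balanced} if
\begin{equation}\label{bal}
\int u\,d\nu+\int \DD_iu\,dm=\int u\,d\mu
\end{equation}
for every test function $u$ for which the middle integral converges absolutely. This proviso is needed for \eqref{bal} to make sense, since $\DD_iu$ may grow linearly in $x$; see Appendix \ref{test.sec}. Balanced triples on $\widehat E_i=[0,T]\times\overline{\mathcal O}_i$ are defined by deleting the variable $a$.

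At time $0$, the potential projects have distribution $\hat\nu_0^i(dx)$ and the existing plants have distribution $\nu_0^i(da,dx)$. We put $M_i=|\hat\nu_0^i|+|\nu_0^i|$. Let $\RR_i$ be the set of quadruples $\mm^i=(\hat\mu^i,\hat m^i,\mu^i,m^i)$ such that $(\hat\nu^i,\hat m^i,\hat\mu^i)$ is balanced on $\widehat E_i$ and $(\nu^i,m^i,\mu^i)$ is balanced on $E_i$, where
\begin{equation}\label{entry}
\hat\nu^i=\delta_0(dt)\,\hat\nu_0^i(dx),\qquad
\nu^i=\delta_0(dt)\,\nu_0^i(da,dx)+\hat\mu^i(dt,dx)\,\delta_0(da).
\end{equation}
Thus a project which stops waiting becomes a plant of age zero. We write $\mm=(\mm^i)_i$ for an element of $\RR=\prod_i\RR_i$, and we give these sets the metrizable topology of weak convergence.

By Lemma \ref{mass.lm} in the appendix, $|\nu^i|=M_i$, and the occupation measures are measure flows: $\hat m^i=\hat m^i_t(dx)\,dt$ and $m^i=m^i_t(da,dx)\,dt$. Hence $\RR_i$ is the constraint set of \citet{BDT23}. By the same lemma, we can and always do choose a Borel version of the flow such that
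\begin{equation}\label{massbound}
|m^i_t|\le M_i\qquad\text{for every }t\in[0,T].
\end{equation}

\subsection{Price formation}

Fix $\mm\in\RR$. The renewable output and the output of conventional technology $i$ are
$$
R_t=\sum_{i>N}\int\lambda_i(a)\,x\,dm^i_t,\qquad
Q^{i,s}_t(y)=\int\lambda_i(a)\,F_i\big(z^s_i(y,P^C_t,x)\big)\,dm^i_t.
$$
The excess supplies of electricity and fuels are
\begin{align*}
d^s_t(y)&=F_0(y^s)+\sum_{i\le N}Q^{i,s}_t(y)-(D^s_t-R_t)^+,\\
d^k_t(y)&=\Phi_k(y^k)-\sum_{i:\,k(i)=k}\ \sum_s c_sf_i\,Q^{i,s}_t(y).
\end{align*}
The market clearing system, which allows loss of load at the price cap, is
\begin{equation}\label{clear}
\begin{aligned}
&d^k_t(y)=0&&\text{for }k=1,\dots,K,\\
&d^s_t(y)=0,\ \text{ or }\ d^s_t(y)<0\text{ and }y^s=P^*,&&\text{for }s=p,op.
\end{aligned}
\end{equation}
\citet{BDT23} obtain the price by minimizing
\begin{multline*}
\GG_t(y,\mm)=\sum_{i\le N}\int\lambda_i(a)\,g_i(y,P^C_t,x)\,dm^i_t\\
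+\sum_s c_s\big\{G_0(y^s)-y^s(D^s_t-R_t)^+\big\}+\sum_k\overline\Phi_k(y^k).
\end{multline*}
If we drop the positive part, the renewable output turns into the gain of the renewable producers, and we get a function which is \emph{affine} in $\mm$:
\begin{gather*}
\HH_t(y,\mm)=h_t(y)+\sum_{i=1}^{N+\overline N}\int\lambda_i(a)\,g_i(y,P^C_t,x)\,dm^i_t,\\
h_t(y)=\sum_s c_s\big\{G_0(y^s)-y^sD^s_t\big\}+\sum_k\overline\Phi_k(y^k).
\end{gather*}

\begin{proposition}\label{price.prop}
Assume that $F_0,\Phi_1,\dots,\Phi_K$ are strictly increasing and that $\Phi_k(z)\to\infty$ as $z\to\infty$, for each $k$. Let $t\in[0,T]$ and $\mm\in\RR$.
\begin{itemize}
\item[i.] The functions $\GG_t(\cdot,\mm)$ and $\HH_t(\cdot,\mm)$ have the same unique minimizer $P_t(\mm)$ on $\mathcal Y$. It lies in a compact set $B\subset\mathcal Y$ which does not depend on $t$ or $\mm$.
\item[ii.] Any solution of \eqref{clear} in $\mathcal Y$ equals $P_t(\mm)$. Conversely, $P_t(\mm)$ solves \eqref{clear} if the supply functions are continuous and vanish at zero and $P^C_t\ge0$.
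\end{itemize}
\end{proposition}

\begin{proof}
We omit $t$ and $\mm$. The function $\GG$ is continuous and strictly convex, and
$$
d(y)=\big(c_pd^p(y),\,c_{op}d^{op}(y),\,d^1(y),\dots,d^K(y)\big)
$$
is a subgradient at $y$. It is the gradient if the supply functions are continuous.

\emph{Part i.} Choose $\overline P$ such that $\Phi_k(\overline P)>\sum_{i\le N}f_i\|\lambda_i\|_\infty M_i$ for all $k$. By \eqref{massbound}, $d^k(y)>0$ when $y^k\ge\overline P$. Hence $\GG$ has a unique minimizer $\bar y$, which lies in $B=[0,P^*]^2\times[0,\overline P]^K$. Next,
$$
\HH(y)-\GG(y)=\sum_s c_s\,y^s\,(R-D^s)^+\ge0\qquad\text{on }\mathcal Y.
$$
If $R>D^s$, then $\GG$ is strictly increasing in $y^s$, so that $\bar y^s=0$. Therefore $\HH(\bar y)=\GG(\bar y)$, and $\bar y$ is also the unique minimizer of $\HH$.

\emph{Part ii.} If $y$ solves \eqref{clear}, then $d(y)\cdot(y'-y)\ge0$ for all $y'\in\mathcal Y$, so $y$ minimizes $\GG$. Conversely, under the additional assumptions, the first order conditions at $\bar y$ give \eqref{clear}, unless some coordinate of $\bar y$ is zero and the corresponding excess supply is positive. This cannot happen. If $\bar y^k=0$, then $\Phi_k(\bar y^k)=0$ and $d^k(\bar y)\le0$. If $\bar y^s=0$, then $F_0(\bar y^s)=0$ and all margins $z^s_i$ are nonpositive, so $d^s(\bar y)\le0$.
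\end{proof}

\subsection{Optimization functionals}

Let $\mathcal P$ be the set of Borel trajectories $P:[0,T]\to B$. Given $P\in\mathcal P$, the producers using technology $i$ maximize over $\RR_i$ the gain
$$
\Gamma_i(P,\mm^i)=\int e^{-\rho t}\lambda_i(a)\,g_i(P_t,P^C_t,x)\,dm^i-\mathcal C_i(\mm^i),
$$
where the costs which do not involve prices are collected in
$$
\mathcal C_i(\mm^i)=\kappa_i\int e^{-\rho t}\lambda_i(a)\,dm^i
+K_i\int e^{-(\rho+\gamma_i)t}d\hat\mu^i-\widetilde K_i\int e^{-(\rho+\gamma_i)t}d\mu^i.
$$

\subsection{Definition and properties of Nash equilibrium}

\begin{definition}
A \emph{relaxed mean-field Nash equilibrium} is a pair $(\mm,P)\in\RR\times\mathcal P$ such that
\begin{itemize}
\item[i.] $\mm^i$ maximizes $\Gamma_i(P,\cdot)$ over $\RR_i$, for every $i=1,\dots,N+\overline N$;
\item[ii.] $P_t$ is the price $P_t(\mm)$ of Proposition \ref{price.prop}, for every $t\in[0,T]$.
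\end{itemize}
\end{definition}

\begin{theorem}\label{main.thm}
In the model of Section \ref{model.sec}, assume that
\begin{itemize}
\item[(a)] the initial measures $\hat\nu^i_0$ and $\nu^i_0$ are finite;
\item[(b)] $D^p$, $D^{op}$ and $P^C$ are Borel and integrable on $[0,T]$;
\item[(c)] $F_0,\Phi_1,\dots,\Phi_K$ are strictly increasing, and each $\Phi_k$ tends to infinity.
\end{itemize}
Then a relaxed mean-field Nash equilibrium exists.
\end{theorem}

Theorem 1 of \citet{BDT23} is a special case. There, the initial measures are finite and have a logarithmic moment, the functions in (b) have finite variation, and $G_0,\overline\Phi_1,\dots,\overline\Phi_K$ are strongly convex, which implies (c). Their uniqueness result also carries over.

\begin{proposition}\label{unique.prop}
Under the assumptions of Theorem \ref{main.thm}, the price trajectories of any two equilibria agree almost everywhere.
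\end{proposition}

\appendix

\section{Proof of the main results}\label{proofs.sec}

We work under the assumptions of Theorem \ref{main.thm}. We use two textbook facts about measures on a closed subset of $\mathbb R^d$ \citep[\S\S30--31]{Bauer}. A sequence with bounded masses has a subsequence which converges vaguely, that is, against continuous functions with compact support, to a finite measure. If the masses also converge to the mass of the limit, then the convergence is weak.

\subsection{Preliminary lemmas}

In this subsection we fix a technology and omit the index $i$ from the measures and coefficients.

\begin{lemma}\label{mass.lm}
Let $\nu,m,\mu$ be measures on $E_i$, or on $\widehat E_i$, which satisfy \eqref{bal} for all test functions with compact support. Then the triple is balanced,
\begin{equation}\label{masses}
|\mu|=|\nu|,\qquad |m|=\int t\,d\mu-\int t\,d\nu,
\end{equation}
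and $m=m_t\,dt$ for a Borel flow with $|m_t|\le|\nu|$ for all $t$.
\end{lemma}

\begin{proof}
Let $\chi:\mathbb R_+\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and put $\chi_n(x)=\chi(x/n)$. For any test function $u$,
$$
\DD(\chi_nu)=\chi_n\DD u+r_n,\qquad
r_n=u\,\big(b\chi_n'+\tfrac12\sigma^2\chi_n''\big)+\sigma^2\chi_n'\,\partial_xu.
$$
The remainder $r_n$ vanishes unless $n\le x\le2n$, and there $|b|+\sigma^2\le Cn$ and $|\chi_n'|+|\chi_n''|\le C/n$. So $r_n$ is uniformly bounded and tends to zero pointwise. Applying \eqref{bal} to $\chi_nu$, we get by dominated convergence
\begin{equation}\label{improper}
\lim_{n\to\infty}\int\chi_n\,\DD u\,dm=\int u\,d\mu-\int u\,d\nu.
\end{equation}
When $\DD u$ is $m$-integrable, this is \eqref{bal}. Hence the triple is balanced.

The choices $u=1$ and $u=t$ give \eqref{masses}. For continuous $f\ge0$, the choice $u=\int_t^Tf$ gives $\int f(t)\,dm\le|\nu|\int_0^Tf$. Thus the time marginal of $m$ is at most $|\nu|\,dt$, and disintegration gives the flow.
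\end{proof}

\begin{lemma}\label{compact.lm}
The set $\RR_i$ is nonempty, convex and compact.
\end{lemma}

\begin{proof}
It contains the quadruple with $\hat m=0$, $\hat\mu=\hat\nu$, $m=0$ and $\mu=\nu$. By Lemma \ref{mass.lm}, it is defined by \eqref{entry} and by the equations \eqref{bal} for test functions with compact support. These conditions are affine, so $\RR_i$ is convex. They are also preserved under vague convergence.

Take a sequence $(\hat\mu_n,\hat m_n,\mu_n,m_n)$ in $\RR_i$. The masses are bounded by Lemma \ref{mass.lm}, so a subsequence converges vaguely, and its limit $(\hat\mu,\hat m,\mu,m)$ belongs to $\RR_i$. We now apply \eqref{masses} both to the sequence and to its limit. The first identity gives $|\hat\mu_n|=|\hat\nu_0|=|\hat\mu|$ and $|\mu_n|=M_i=|\mu|$. Hence $\hat\mu_n$ and $\mu_n$ converge weakly, and so do the entry measures \eqref{entry}. The second identity then gives $|\hat m_n|\to|\hat m|$ and $|m_n|\to|m|$, so $\hat m_n$ and $m_n$ converge weakly too.
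\end{proof}

\begin{lemma}\label{cont.lm}
For each $P\in\mathcal P$, the function $\Gamma_i(P,\cdot)$ is continuous on $\RR_i$.
\end{lemma}

\begin{proof}
Write $\Gamma[q]$ for this function when $(P,P^C)$ is replaced by an integrable trajectory $q:[0,T]\to\mathbb R^{K+3}$. If $q$ is continuous, then all integrands are continuous and, by \eqref{lip}, bounded. So $\Gamma[q]$ is continuous. By \eqref{lip} and \eqref{massbound},
$$
\sup_{\RR_i}\big|\Gamma[q]-\Gamma[q']\big|\le C\|q-q'\|_{L^1([0,T])}.
$$
Continuous trajectories are dense in $L^1$, so $\Gamma_i(P,\cdot)$ is a uniform limit of continuous functions.
\end{proof}

\subsection{Proof of Theorem \ref{main.thm}}

For $P\in\mathcal P$ and $\mm\in\RR$, define
\begin{align}
L(P,\mm)&=\sum_i\Gamma_i(P,\mm^i)+\int_0^Te^{-\rho t}h_t(P_t)\,dt\label{L1}\\
&=\int_0^Te^{-\rho t}\HH_t(P_t,\mm)\,dt-\sum_i\mathcal C_i(\mm^i).\label{L2}
\end{align}
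The integrals converge because, by \eqref{lip} and \eqref{massbound},
\begin{equation}\label{dom}
|h_t(y)|+|\HH_t(y,\mm)|\le C\big(1+|D^p_t|+|D^{op}_t|+|P^C_t|\big),\qquad y\in B.
\end{equation}
By \eqref{L1} and Lemma \ref{cont.lm}, $L(P,\cdot)$ is affine and continuous on $\RR$.

The trajectory $P(\mm)=(P_t(\mm))_{0\le t\le T}$ belongs to $\mathcal P$. Indeed, for a nonempty closed set $S\subset B$, we have $P_t(\mm)\in S$ if and only if $\min_S\HH_t(\cdot,\mm)=\min_B\HH_t(\cdot,\mm)$. Both minima are Borel in $t$, being infima over countable dense subsets. By \eqref{L2} and Proposition \ref{price.prop},
\begin{equation}\label{J}
J(\mm):=L(P(\mm),\mm)=\min_{P\in\mathcal P}L(P,\mm).
\end{equation}

\paragraph{Step 1: $J$ has a maximizer.}
As a minimum of continuous functions, $J$ is upper semicontinuous. By Lemma \ref{compact.lm}, it attains its maximum over $\RR$ at some $\mm^\circ$. Put $P^\circ=P(\mm^\circ)$.

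\paragraph{Step 2: $(\mm^\circ,P^\circ)$ is an equilibrium.}
Let $\mm\in\RR$. For $0<\varepsilon<1$, put $\mm^\varepsilon=(1-\varepsilon)\mm^\circ+\varepsilon\mm\in\RR$, the flows being combined at every date, and let $P^\varepsilon=P(\mm^\varepsilon)$. Then
\begin{align*}
J(\mm^\circ)\ge J(\mm^\varepsilon)
&=(1-\varepsilon)L(P^\varepsilon,\mm^\circ)+\varepsilon L(P^\varepsilon,\mm)\\
&\ge(1-\varepsilon)J(\mm^\circ)+\varepsilon L(P^\varepsilon,\mm),
\end{align*}
and therefore
\begin{equation}\label{key}
L(P^\varepsilon,\mm)\le J(\mm^\circ)=L(P^\circ,\mm^\circ).
\end{equation}
Fix $t$ and let $\varepsilon\to0$. The functions
$$
\HH_t(\cdot,\mm^\varepsilon)=(1-\varepsilon)\HH_t(\cdot,\mm^\circ)+\varepsilon\HH_t(\cdot,\mm)
$$
converge uniformly on the compact set $B$ to the continuous function $\HH_t(\cdot,\mm^\circ)$. Every limit point of their minimizers $P^\varepsilon_t$ minimizes the limit, and so equals $P^\circ_t$. Thus $P^\varepsilon_t\to P^\circ_t$ for every $t$. By \eqref{L2}, \eqref{dom} and dominated convergence, \eqref{key} gives
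$$
L(P^\circ,\mm)\le L(P^\circ,\mm^\circ).
$$
Finally, take $\mm$ equal to $\mm^\circ$ except in its $i$-th component, which is an arbitrary element of $\RR_i$. By \eqref{L1}, the last inequality reads $\Gamma_i(P^\circ,\mm^i)\le\Gamma_i(P^\circ,\mm^{\circ,i})$. Since $P^\circ_t=P_t(\mm^\circ)$ for every $t$, the pair $(\mm^\circ,P^\circ)$ is an equilibrium.\qed

\subsection{Proof of Proposition \ref{unique.prop}}

This is the argument of \citet{BDT23}, written in terms of $L$. Let $(\mm,P)$ and $(\mm',P')$ be equilibria. Using \eqref{J} and the optimality of the producers in turn,
$$
L(P,\mm)\le L(P',\mm)\le L(P',\mm')\le L(P,\mm')\le L(P,\mm).
$$
Hence $L(P',\mm)=L(P,\mm)$. By \eqref{L2}, $P'_t$ minimizes $\HH_t(\cdot,\mm)$ for almost every $t$, and the only minimizer is $P_t$.\qed

\section{The class of test functions}\label{test.sec}

\citet{BDT23} impose \eqref{bal} for all test functions and do not discuss the convergence of $\int\DD_iu\,dm$. The question arises only for conventional technologies. We check here that our reading does not weaken their statement.

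\paragraph{Equivalent readings}
By Lemma \ref{mass.lm} and \eqref{improper}, we get the same set $\RR_i$ whether we impose \eqref{bal} for $u$ with compact support, for $u$ with bounded $\DD_iu$ (the restriction used by \citealp{ADT21}), or for all $u$ with the integral understood as the limit in \eqref{improper}.

\paragraph{Initial measures with a first moment}
In this case all the integrals converge absolutely. Let $\phi_n(x)=nx/(n+x)$, which increases to $x$ as $n\to\infty$. Each $\DD_i\phi_n$ is bounded, and we have $\DD_i\phi_n\le k^i\theta^i$ and $|\DD_i\phi_n|\le C(1+x)$ uniformly in $n$. For a balanced triple, the choice $u=(T+1-t)\phi_n$ and monotone convergence give
$$
\int x\,d(m+\mu)\le(T+1)\Big(\int x\,d\nu+k^i\theta^i|m|\Big).
$$
Applying this to the projects and then to the plants, we see that $\hat m^i$ and $m^i$ have a first moment for every element of $\RR_i$.

\paragraph{Initial measures without a first moment}
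In this case absolute convergence for all $u$ cannot be made part of the definition of $\RR_i$, because the original theorem would then fail. Indeed, the test functions $\sin x$ and $\cos x$ would force $\int x\,d\hat m^i<\infty$. Take $\lambda_i=0$, $\widetilde K_i=0$, $K_i>0$, $\rho+\gamma_i>0$, and let $\hat\nu^i_0$ have a logarithmic moment but no first moment. The gain is at most $-K_ie^{-(\rho+\gamma_i)T}|\hat\nu^i_0|$. This bound is approached if the projects with initial cost below a large threshold wait until $T$, the others enter at time $0$, and all plants close at once. It is attained only if $\hat\mu^i$ is carried by $\{t=T\}$. But then $u=(T-t)\phi_n$ gives $T\int\phi_n\,d\hat\nu^i_0\le C\int(1+x)\,d\hat m^i$ for all $n$, so that $\int x\,d\hat m^i=\infty$. There would be no best response to any price.

\end{document}
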